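\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\SSS}{\mathbb S}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\disp}{disp}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{thmalpha}{Theorem}
\renewcommand{\thethmalpha}{\Alph{thmalpha}}
\theoremstyle{definition}
\newtheorem{rmkalpha}{Remark}
\renewcommand{\thermkalpha}{\Alph{rmkalpha}}

\begin{document}

\title{\bf Short proofs of the Prochno--Rudolf bounds\\ on the spherical dispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\small
We give short, self-contained proofs of both main theorems of Prochno and Rudolf
[The minimal spherical dispersion, arXiv:2103.11701] on the largest intersection of two
caps that avoids $n$ points of the sphere $\SSS^d$. For $n\geq 32d$ independent uniform
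points, we show that the expected dispersion lies between $\frac{\log n}{2n}$ and
$82\frac dn\log\frac{en}{32d}$. The upper bound comes from a single moment estimate and
needs neither the VC-dimension nor a tail bound. For any $n$ points, the dispersion is at
least $1/\max\{4,n-3d+4\}$, and at least $1/2$ if $n\leq d+1$. These estimates imply the
original ones in their full ranges.
\end{abstract}

\section{Introduction and main results}

The subject of this note is the size of the largest hole that $n$ points leave on the unit
sphere $\SSS^d\subseteq\R^{d+1}$. The question goes back to Rote and Tichy \cite{RT}.
Prochno and Rudolf \cite{PR} proved bounds that are explicit in both $n$ and $d$, and
concluded that the number of points needed to exclude holes of a fixed small measure grows
linearly in $d$. Our aim is to obtain their two theorems by simpler means.

Let $\pi_d$ be the uniform probability measure on $\SSS^d$. A \emph{cap} is a set
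\[
C(x,t):=\big\{y\in\SSS^d:\langle x,y\rangle>t\big\},\qquad x\in\SSS^d,\ t\in[-1,1],
\]
and a \emph{slice} is an intersection of two caps, which may coincide. The \emph{spherical
dispersion} of a finite set $\cP\subseteq\SSS^d$ and the \emph{minimal spherical
dispersion} are
\[
\disp(\cP;d):=\sup\big\{\pi_d(S): S\text{ a slice},\ S\cap\cP=\emptyset\big\},
\qquad
\disp^*(n,d):=\inf_{\#\cP=n}\disp(\cP;d).
\]
All logarithms are natural. We begin with arbitrary point sets.

\begin{thmalpha}[Lower bounds]\label{thm:A}
For all $n,d\in\N$,
\[
\disp^*(n,d)\geq\frac1{\max\{4,\,n-3d+4\}}.
\]
If $n\leq d+1$, then $\disp^*(n,d)\geq 1/2$.
\end{thmalpha}

\begin{rmkalpha}\label{rem:A}
This contains \cite[Theorem~A]{PR}, which asserts that
\[
\disp^*(n,d)\geq
\begin{cases}
1/2 &: n\leq d+1\\
1/4 &: d+1<n\leq 2d+1\\
1/(2n-4d+4) &: 2d+1\leq n<3d-2\\
1/(n-d+2) &: n\geq 3d-2.
\end{cases}
\]
Indeed, in the two middle lines $n\leq 3d$ and the asserted bound is at most $1/4$. In the
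last line, either $d\leq n\leq d+1$ and the bound $1/2$ suffices, or $n\geq d+2$ and
$n-d+2\geq\max\{4,n-3d+4\}$. For the inverse
$N(\varepsilon,d):=\min\{n\in\N:\disp^*(n,d)<\varepsilon\}$ and $\varepsilon\in(0,1/4)$,
Theorem~\ref{thm:A} gives
\[
N(\varepsilon,d)>\frac1\varepsilon+3d-4
\geq\max\Big\{\frac1\varepsilon+d-2,\ \frac1{2\varepsilon}+2d-2\Big\},
\]
where the maximum is the bound of \cite{PR}.
\end{rmkalpha}

As in \cite{PR}, the proof passes hyperplanes through $d$ of the points and uses the
pigeonhole principle. The difference is that we first select a hemisphere, and then pass
the second hyperplane through points \emph{of that hemisphere}. This one construction
replaces the four in \cite{PR} and accounts for the term $3d$.

The second theorem concerns random points. Its upper bound also applies to $\disp^*(n,d)$,
since an infimum is at most an average.

\begin{thmalpha}\label{thm:B}
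Let $n,d\in\N$ and $\cP_n:=\{X_1,\dots,X_n\}$, where $X_1,\dots,X_n$ are independent with
distribution $\pi_d$. Then
\[
\E\big[\disp(\cP_n;d)\big]\geq\frac1{2n}\sum_{j=1}^n\frac1j\geq\frac{\log n}{2n}.
\]
If $n\geq 32d$, then also
\[
\E\big[\disp(\cP_n;d)\big]\leq 82\,\frac dn\log\Big(\frac{en}{32d}\Big).
\]
\end{thmalpha}

This implies \cite[Theorem~B]{PR}, where the constants are $1/9$ and $64/\log2>92$ in
place of $1/2$ and $82$.

The upper bound in \cite{PR} is obtained by integrating a tail estimate of Blumer,
Ehrenfeucht, Haussler, and Warmuth \cite{BEHW}, which is a form of the $\varepsilon$-net
theorem of Haussler and Welzl \cite{HW}. The usual proof of that estimate combines double
sampling, a binomial deviation inequality, and the Sauer--Shelah lemma. To apply it,
\cite{PR} also quotes the VC-dimension of caps and a bound on the VC-dimension of
intersections. Litvak, Sonnleitner, and Szczepanski \cite{LSS} point out that constants are
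missing from the tail estimate as quoted in \cite{PR}, and they include a proof of the
$\varepsilon$-net theorem. They also give a simpler argument based on geometric nets, which
yields the bound $24(d+1)\log(n)/n$ for $d\geq2$ and $n\geq d+2$
\cite[Theorem~1.11]{LSS}. Having $\log n$ in place of $\log(n/d)$, this does not give the
linear growth in $d$.

Our proof of the upper bound consists of two short lemmas. The first says that the $m$-th
moment of the dispersion is at most the expected proportion of $m$-element subsets of $n+m$
random points that can be cut out by a slice. The second counts such subsets by linear
algebra. Both ideas have precedents. Adding sample points and using symmetry goes back to
Vapnik and Chervonenkis \cite{VC}. Expressing an $m$-th moment through $m$ additional
points is the idea behind Buchta's identity for random polytopes \cite{B}. The closest
statement we know is an identity of Hanneke and Kontorovich \cite[Lemma~4.3]{HK} for the
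error of a support vector machine; Lemma~\ref{lem:moment} applies the same argument to the
supremum over all empty test sets. Lemma~\ref{lem:count} is a crude version of the
classical count of Schl\"afli and Cover (see \cite{C}), proved by the standard vertex
argument of linear programming.

For the lower bound we replace the coupon collector argument of \cite{HKKR,PR} by the
classical formula for the expected largest gap between random points on a circle
\cite[Section~6.4]{DN}, whose proof we include. For the cube, this gap was used by
Hinrichs, Krieg, Kunsch, and Rudolf \cite[Remark~2.5]{HKKR} to get an asymptotic lower
bound.

\begin{rmkalpha}\label{rem:B}
The remaining estimates of \cite{PR} on the inverses follow as well. Let
$\widetilde N(\varepsilon,d)$ be the least $n\in\N$ with
$\E[\disp(\cP_n;d)]\leq\varepsilon$. Then, for all $d\in\N$ and $\varepsilon\in(0,1)$,
\[
\frac1{2\varepsilon}\log\Big(\frac1{2\varepsilon}\Big)\leq\widetilde N(\varepsilon,d)
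\leq 96\,\frac d\varepsilon\log\Big(\frac{96}\varepsilon\Big),
\]
and the upper bound holds for $N(\varepsilon,d)$ too.
\end{rmkalpha}

Section~\ref{sec:expected} contains the proofs of Theorem~\ref{thm:B} and
Remark~\ref{rem:B}, and Section~\ref{sec:minimal} that of Theorem~\ref{thm:A}.

\section{Proofs of the main results}

None of the results cited above is used in this section.

\subsection{The expected spherical dispersion}\label{sec:expected}

Let $X_1,X_2,\dots$ be independent with distribution $\pi_d$, and write
$D:=\disp(\cP_n;d)$. We say that a set $S$ \emph{cuts out} the index set $\{i:z_i\in S\}$
from a tuple $(z_1,\dots,z_N)$ of points of $\SSS^d$.\footnote{All events below are Borel.
Each is a projection of a set of tuples $(z_1,\dots,z_N,x,t,y,s)$ defined by finitely many
conditions of the form $z_i\in S$, $z_i\notin S$ or $\pi_d(S)>a$, where
$S=C(x,t)\cap C(y,s)$. These conditions are open or closed (the last is open by Fatou's
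lemma), so the set and its projection are $\sigma$-compact.}

\subsubsection{The upper bound of Theorem~\ref{thm:B}}

\begin{lemma}\label{lem:moment}
Let $n,m\in\N$, and suppose that slices cut out at most $M$ different sets from any tuple
of $n+m$ points. Then
\[
\E[D^m]\leq M\Big/\binom{n+m}{m}.
\]
\end{lemma}

\begin{proof}
Let $A$ be the event that some slice cuts out $\{n+1,\dots,n+m\}$ from
$(X_1,\dots,X_{n+m})$. Fix $X_1,\dots,X_n$ and a slice $S$ avoiding them. With probability
$\pi_d(S)^m$ the other $m$ points all fall in $S$, and then $A$ occurs. Taking the supremum
over $S$ gives $D^m\leq\Pro[A\mid X_1,\dots,X_n]$, and hence $\E[D^m]\leq\Pro[A]$.

By symmetry, every $m$-element subset of $\{1,\dots,n+m\}$ is cut out with the same
probability $\Pro[A]$. Thus $\binom{n+m}m\Pro[A]$ is the expected number of $m$-element
sets that are cut out, which is at most $M$.
\end{proof}

\begin{lemma}\label{lem:count}
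If $N\geq3d$, then slices cut out at most $\binom{2N}{3d}^2$ different sets from any tuple
$(z_1,\dots,z_N)$ of points of $\SSS^d$.
\end{lemma}

\begin{proof}
It suffices to show that caps cut out at most $\binom{2N}{3d}$ sets. The vectors
$(\langle x,z_i\rangle-t)_{i\leq N}$ with $x\in\R^{d+1}$ and $t\in\R$ form a subspace
$V\subseteq\R^N$ of dimension $r\leq d+2\leq3d$. If a cap cuts out $I$, then by scaling
there is $v\in V$ with
\[
v_i\geq1\quad(i\in I),\qquad v_i\leq0\quad(i\notin I).
\]
Choose such a $v$ for which as many of these inequalities as possible are tight. No nonzero
$w\in V$ vanishes in all tight coordinates, since otherwise we could move $v$ in direction
$w$ or $-w$ until a further inequality first became tight. So the tight equations determine
$v$ within $V$, and some $r$ of them already do. They are among the $2N$ equations $v_i=0$
and $v_i=1$, $i\leq N$. Since $v$ determines $I$, there are at most
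$\binom{2N}r\leq\binom{2N}{3d}$ possibilities for $I$.
\end{proof}

\begin{proof}[Proof of the upper bound]
Let $n\geq32d$, put $L:=\log\frac{en}{32d}\geq1$, and take
$m:=\lceil29dL\rceil\leq30dL$. As $30e<82$, it is enough to prove $\E[D]\leq em/n$. Since
$D\leq1$, we may assume $m\leq n$. By Lemma~\ref{lem:count}, we can then apply
Lemma~\ref{lem:moment} with
\[
M=\binom{4n}{3d}^2\leq\Big(\frac{4en}{3d}\Big)^{6d}=e^{6d(L+\log(128/3))}\leq e^m,
\]
where we used $\binom ab\leq(ea/b)^b$ and $\log(128/3)<3.8\leq3.8L$. Jensen's inequality
and $\binom{n+m}m\geq(n/m)^m$ now give
\[
\E[D]\leq\big(\E[D^m]\big)^{1/m}\leq\frac{em}n.\qedhere
\]
\end{proof}

\subsubsection{The lower bound of Theorem~\ref{thm:B}}\label{sec:lower}

The following observation serves both here and in Section~\ref{sec:minimal}. Let $P_F$ be
the orthogonal projection onto a two-dimensional subspace $F\subseteq\R^{d+1}$, and set
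$\varphi(x):=P_Fx/\|P_Fx\|_2$ for $x\in\SSS^d\setminus F^\perp$. Give the circle
$F\cap\SSS^d$ total length $1$. By rotation invariance, $\varphi$ maps $\pi_d$ to the
length measure. An open arc $J$ of length $|J|\leq1/2$ is the intersection of two open
semicircles. If $a,b\in F$ are their midpoints, then
\begin{equation}\label{eq:wedge}
\varphi^{-1}(J)=C(a,0)\cap C(b,0)\quad\text{is a slice of measure }|J|.
\end{equation}

\begin{proof}[Proof of the lower bound]
Fix any $F$. The independent uniform points $\varphi(X_1),\dots,\varphi(X_n)$ divide the
circle into arcs of lengths $G_1\geq\dots\geq G_n$. Applying \eqref{eq:wedge} to one half
of the longest arc gives $D\geq G_1/2$.

Listed in cyclic order from $\varphi(X_1)$, the lengths are the spacings of $n-1$
independent uniform points in $[0,1]$, so they are uniformly distributed on
$\{g\in[0,1]^n:\sum_jg_j=1\}$. By symmetry, $(G_1,\dots,G_n)$ is uniform on the part of
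this set where $g_1\geq\dots\geq g_n$. That part is the simplex with vertices
\[
(1,0,\dots,0),\quad\big(\tfrac12,\tfrac12,0,\dots,0\big),\quad\dots,\quad
\big(\tfrac1n,\dots,\tfrac1n\big),
\]
the barycentric coordinates of $g$ being $j(g_j-g_{j+1})$ with $g_{n+1}:=0$. The centroid
of a simplex is the mean of its vertices, so $\E[G_1]=\frac1n\sum_{j=1}^n\frac1j$.
\end{proof}

\subsubsection{The inverse of the expected dispersion -- Proof of Remark~\ref{rem:B}}

If $\E[D]\leq\varepsilon$, then Theorem~\ref{thm:B} gives first $n\geq\frac1{2\varepsilon}$
and then $n\geq\frac{\log n}{2\varepsilon}\geq\frac1{2\varepsilon}\log\frac1{2\varepsilon}$.
For the upper bound, put $\lambda:=\log(96/\varepsilon)$ and
$n:=\lfloor96d\lambda/\varepsilon\rfloor\geq95d\lambda/\varepsilon\geq32d$. Then
$\log\frac{en}{32d}\leq\lambda+\log\frac{e\lambda}{32}\leq\frac{33}{32}\lambda$, and
Theorem~\ref{thm:B} yields
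$\disp^*(n,d)\leq\E[D]\leq\frac{82}{95}\cdot\frac{33}{32}\,\varepsilon<\varepsilon$.
\qed

\subsection{The minimal spherical dispersion -- Proof of Theorem~\ref{thm:A}}
\label{sec:minimal}

Let $\cP\subseteq\SSS^d$ have $n$ points, and choose a unit vector $u$ orthogonal to
$\min\{n,d\}$ of them. After replacing $u$ by $-u$ if necessary, the set
$\mathcal Q:=\cP\cap C(u,0)$ has $q\leq\frac12\max\{0,n-d\}$ elements. If $q=0$, which is
always so for $n\leq d+1$, then $\disp(\cP;d)\geq\pi_d(C(u,0))=1/2$.

Otherwise $2\leq2q\leq n-d$. Choose a unit vector $v$ orthogonal to $\min\{q,d\}$ points of
$\mathcal Q$. No point of $\mathcal Q$ is orthogonal to $u$, so $u$ and $v$ span a plane
$F$. The corresponding map $\varphi$ from Section~\ref{sec:lower} sends $\mathcal Q$ into
the open semicircle with midpoint $u$. It sends all the points just chosen to the only
point of this semicircle that is orthogonal to $v$. Hence $\varphi(\mathcal Q)$ has at most
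$\max\{0,q-d\}+1$ elements, and the semicircle contains an open arc $J$ that avoids
$\varphi(\mathcal Q)$ and has length
\[
|J|\geq\frac{1/2}{\max\{0,q-d\}+2}\geq\frac1{\max\{4,\,n-3d+4\}}.
\]
The slice $\varphi^{-1}(J)$ avoids $\mathcal Q$ and lies in $C(u,0)$, so it avoids $\cP$.
By \eqref{eq:wedge} its measure is $|J|$.
\qed

\end{document}
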